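# Distributed Gradient Tracking for Stochastic MPECs: A Logarithmic Smoothing Threshold for M-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit zeroth-order methods for stochastic mathematical programs with equilibrium constraints (MPECs) compute stationary points of a smoothed objective. We ask which stationary points of the MPEC itself the gradient tracking method rs-DZGT approaches when its smoothing radius $\eta_k$ and stepsize $\gamma_k$ tend to zero. For $m$ agents that add Gaussian noise of any fixed size to their gradient estimates, the answer changes at $\eta_k\asymp\gamma_k\log k/m$. Below this order, the accumulation points of a bounded run are almost surely M-stationary, without MPEC-LICQ or strict complementarity. Above it, they are weakly stationary, and a two-dimensional example shows that neither C- nor A-stationarity can be guaranteed. The example also traps the method without added noise. In particular, a schedule that is safe for one agent can fail on a network of identical agents.

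## I. INTRODUCTION

Let $m$ agents on an undirected network cooperate to solve

$$
\min_{x\in\mathbb R^n}\ f(x)\triangleq\frac1m\sum_{i=1}^m\mathbb E\big[\tilde h_i(x,z(x),\xi_i)\big],\qquad z(x)\in \mathrm{SOL}(\mathcal Z(x),F(x,\bullet)).\tag{1}
$$

Here $z(x)\in\mathbb R^p$ solves a strongly monotone variational inequality (VI) over $\mathcal Z(x)=\{z: g(x,z)\le0\}$, where $g$ has $q$ components. The map $F$ may be expectation-valued. Even for smooth data, $f$ is in general nonsmooth and not Clarke regular.

Ebrahimi, Shanbhag, and Yousefian [1] introduced rs-DZGT for (1), building on the centralized scheme of [3]. The method tracks zeroth-order estimates of $\nabla f^\eta$, where $f^\eta$ is the average of $f$ over balls of radius $\eta$. The bounds in [1] and in its sequel [2] certify that $\nabla f^\eta$ is small for a fixed $\eta$, which is an approximate form of Clarke stationarity.

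MPEC algorithms are usually compared on a finer scale, consisting of weak (W), A-, C-, and M-stationarity [4], [5]. For instance, under a constraint qualification, Scholtes' regularization has C-stationary limits [6]. Several other relaxations retain only W-stationarity when their subproblems are solved inexactly [7].

A separate literature studies subgradient methods. For definable functions, their accumulation points are Clarke critical [8]; see [13] for decentralized methods. Under Clarke regularity or weak convexity, noise generically leads to local minimizers [9], [10]. The results closest to ours are two recent ones. J. Li [11] shows that, without regularity, bounded noise need not prevent convergence to a nonminimizing point. S. Li and Hu [12] also give a bounded-noise counterexample, and show that Gaussian noise avoids sharply repulsive points, a class of spurious critical points lying on an active manifold. Both papers concern one agent using subgradients, without smoothing.

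**Gap.** To our knowledge, the place of randomized smoothing on the MPEC scale has not been determined. Results for subgradient methods do not settle it, because smoothing changes the landscape. As we show, $f^\eta$ can have a well of depth proportional to $\eta$ at a point where $f$ has a descent direction.

**Contributions.** We run rs-DZGT with vanishing parameters and an optional Gaussian perturbation of size $\sigma$. The decisive quantity is

$$
\lambda_k\triangleq\frac{m\,\eta_k}{\gamma_k\log k}.
$$

**(i)** For all $\eta_k\to0$ and $\sigma\ge0$, accumulation points of bounded runs are W-stationary (Theorem 1).

**(ii)** If $\sigma>0$ and $\lambda_k\to0$, they are M-stationary (Theorem 2). No definability, active manifold, or MPEC-LICQ is assumed.

**(iii)** If $\lambda_k$ stays above a constant, the method can converge to a point at which the multipliers of a biactive constraint have any prescribed signs (Theorem 3).

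The constants in (ii) and (iii) do not depend on the network, so both the logarithm and the factor $m$ are sharp. Heuristically, the average iterate has temperature $\gamma_k/m$ and needs $\exp(\Theta(m\eta_k/\gamma_k))$ steps to leave a well. This comparison is familiar from simulated annealing [14], although here the algorithm itself creates the wells.

**Outline of the paper.** Section II recalls the stationarity notions. Section III states the method and the assumptions. Section IV proves (i) and (ii), Section V proves (iii), and Section VI concludes.

**Notation.** We write $h_i(x,z)\triangleq\mathbb E[\tilde h_i(x,z,\xi_i)]$, $h\triangleq\frac1m\sum_ih_i$, and $f_i(x)\triangleq h_i(x,z(x))$. Given local vectors $x_i$, the matrix $\mathbf x$ has rows $x_i^T$, their average is $\bar x$, and $\tilde{\mathbf x}\triangleq\mathbf x-\mathbf 1\bar x^T$. Norms are Euclidean or Frobenius, $\mathbb B(x,s)$ is a closed ball, $\mathbb S$ is the unit sphere, and $t^\pm\triangleq\max\{\pm t,0\}$. A map is *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering its domain.

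## II. PRELIMINARIES

Introduce a multiplier $\nu$ and a slack $\pi$, and put $\omega=(z,\nu,\pi)$. The KKT system of the lower level is

$$
H(x,\omega)\triangleq\begin{pmatrix}F(x,z)+\nabla_zg(x,z)^T\nu\\ g(x,z)+\pi\end{pmatrix}=0,\qquad 0\le\pi\perp\nu\ge0. \tag{2}
$$

Under Assumption 4 below, it has a unique solution $\omega(x)$. An index $j$ is *biactive* if $\pi_j=\nu_j=0$.

A point $x$ is *W-stationary* if there are multipliers $\mu,\alpha,\beta$ such that, at $(x,\omega(x))$,

$$
\nabla_{(x,\omega)}\big[h+\mu^TH-\alpha^T\pi-\beta^T\nu\big]=0,\qquad \alpha_j\pi_j=\beta_j\nu_j=0\ \text{ for all } j. \tag{3}
$$

The stronger notions require, in addition, the following for every biactive $j$.

- *A-stationarity:* $\alpha_j\ge0$ or $\beta_j\ge0$.
- *C-stationarity:* $\alpha_j\beta_j\ge0$.
- *M-stationarity:* $\alpha_j\beta_j=0$, or both $\alpha_j>0$ and $\beta_j>0$.

Thus M-stationarity implies the other three. We use the following known facts.

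**Lemma 1.**

(i) ([3, Lemma 1]) Let $\varphi$ be Lipschitz and let $\varphi^\eta(x)\triangleq\mathbb E[\varphi(x+\eta U)]$, with $U$ uniform on the unit ball. Then, for $v$ uniform on $\eta\mathbb S$,
$$\nabla\varphi^\eta(x)=\mathbb E[\nabla\varphi(x+\eta U)]=\tfrac n\eta\,\mathbb E\big[(\varphi(x+v)-\varphi(x))\,v/\|v\|\big].$$

(ii) ([16], [18]) Under Assumption 4, $\omega(\bullet)$ is locally Lipschitz. An affine VI with a positive definite matrix and linearly independent constraints has a unique primal-dual solution, which is piecewise linear in the constant terms.

(iii) ([5]) Every local minimizer of a linear function subject to affine equations and affine complementarity constraints is M-stationary.

## III. ALGORITHM OUTLINE

Algorithm 1 is rs-DZGT with iteration-dependent parameters and a Gaussian term. For $\sigma=0$, its updates are those analyzed in [1].

> **Algorithm 1** (rs-DZGT with vanishing smoothing)
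>
> **Input:** a mixing matrix $\mathbf W$, a scalar $\sigma\ge0$, a starting index $k_0\ge2$, and points $x_{i,k_0}$.
>
> For $k=k_0,k_0+1,\ldots$:
>
> 1. Agent $i$ draws $\xi_{i,k}$, a uniform $v_{i,k}\in\eta_k\mathbb S$, and $\theta_{i,k}\sim\mathcal N(0,I)$.
> 2. It computes inexact lower-level solutions $\hat z_{i,k}$ at $x_{i,k}$ and $\hat z'_{i,k}$ at $x_{i,k}+v_{i,k}$.
> 3. It forms $G_{i,k}=\hat G_{i,k}+\sigma\theta_{i,k}$, where
> $$\hat G_{i,k}=\frac n{\eta_k}\Big(\tilde h_i(x_{i,k}+v_{i,k},\hat z'_{i,k},\xi_{i,k})-\tilde h_i(x_{i,k},\hat z_{i,k},\xi_{i,k})\Big)\frac{v_{i,k}}{\|v_{i,k}\|}.$$
> 4. The agents set $\mathbf y_k=\mathbf W\mathbf y_{k-1}+\mathbf G_k-\mathbf G_{k-1}$, with $\mathbf y_{k_0}=\mathbf G_{k_0}$.
> 5. The agents set $\mathbf x_{k+1}=\mathbf W\mathbf x_k-\gamma_k\mathbf y_k$.

Let $\mathcal F_k$ be the history before iteration $k$. The following assumptions are in force throughout.

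**Assumption 1.** $\mathbf W$ is symmetric and doubly stochastic, and the spectral norm $\rho$ of $\mathbf W-\frac1m\mathbf 1\mathbf 1^T$ is less than one.

**Assumption 2.** The samples in step 1 are independent of each other and of $\mathcal F_k$. The samples $\xi_{i,k}$ and $\theta_{i,k}$ are also independent of the computations in step 2. Given $\mathcal F_k$, each inexact solution has mean-square error at most $\varepsilon_k$.

**Assumption 3.** The function $\tilde h_i(x,\bullet,\xi_i)$ is $\tilde L_0(\xi_i)$-Lipschitz, and $\tilde h_i(\bullet,z(\bullet),\xi_i)$ is $L_0(\xi_i)$-Lipschitz. Moreover, $\mathbb E[\tilde L_0(\xi_i)^2]\le\tilde L_0^2$ and $\mathbb E[L_0(\xi_i)^2]\le L_0^2$.

**Assumption 4.** The maps $h_i$, $F$, and $g$ are $C^\infty$. For every $x$, $F(x,\bullet)$ is strongly monotone, each $g_j(x,\bullet)$ is convex, and $\mathcal Z(x)\ne\emptyset$. The gradients $\nabla_zg_j(x,z(x))$ of the active constraints are linearly independent.

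**Assumption 5.** We have $\gamma_k=\gamma k^{-a}$ with $\gamma>0$ and $a\in(\frac12,1]$, $0<\eta_k\to0$, and $\varepsilon_k=o(\eta_k^2)$.

**Remark 1.** Assumptions 1–3 essentially follow [1]. Assumption 4 adds the structure needed to speak of multipliers. It imposes linear independence only on the lower level, so the multipliers in (3) need not be unique.

## IV. CONVERGENCE THEORY

We first separate the average iterate from the consensus error. Put
$$d_k\triangleq\frac1m\sum_{i=1}^m\nabla f_i^{\eta_k}(x_{i,k}),\qquad V\triangleq2n^2L_0^2+1+n\sigma^2,$$
and note that $\|d_k\|\le L_0$.

**Lemma 2.**

(i) We have $\bar x_{k+1}=\bar x_k-\gamma_k\bar G_k$ and $\bar G_k=d_k+\iota_k+M_k$. Here $\mathbb E[M_k\mid\mathcal F_k]=0$ and $\|\iota_k\|\le2n\tilde L_0\sqrt{\varepsilon_k}/\eta_k\to0$. For large $k$, the conditional second moments of $\hat G_{i,k}$, $G_{i,k}$, and $M_k$ are at most $V$.

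(ii) Let $\bar\rho=(1+\rho)/2$. There are a constant $C_\rho$ and an adapted sequence $S_k\ge0$ such that
$$\|\tilde{\mathbf x}_k\|\le\gamma_kS_k,\qquad S_{k+1}=\bar\rho S_k+C_\rho\|\tilde{\mathbf G}_k\|.\tag{4}$$
If the agents start at a common point, then $S_{k_0}=0$.

(iii) We have $\sup_k\mathbb E[S_k^2]<\infty$. Almost surely, $\gamma_kS_k\to0$ and $\sum_k\gamma_kM_k$ converges.

*Proof.* (i) Averaging step 4 gives $\bar y_k=\bar G_k$. With exact lower-level solutions, $\hat G_{i,k}$ has conditional mean $\nabla f_i^{\eta_k}(x_{i,k})$ and second moment at most $n^2L_0^2$. Inexactness adds a term with second moment at most $4n^2\tilde L_0^2\varepsilon_k/\eta_k^2$, as in [1, Lemmas 3 and 4].

(ii) The updates give
$$\|\tilde{\mathbf x}_{k+1}\|\le\rho\|\tilde{\mathbf x}_k\|+\gamma_k\|\tilde{\mathbf y}_k\|,\qquad \|\tilde{\mathbf y}_{k+1}\|\le\rho\|\tilde{\mathbf y}_k\|+\|\tilde{\mathbf G}_{k+1}\|+\|\tilde{\mathbf G}_k\|.$$
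Unroll both inequalities and use $\gamma_j\le(1+k-j)\gamma_k$ for $j\le k$. In the resulting bound on $\|\tilde{\mathbf x}_k\|/\gamma_k$, the coefficient of $\|\tilde{\mathbf G}_l\|$ is at most a polynomial in $k-l$ times $\rho^{(k-l-2)^+}$. This is at most $C_\rho\bar\rho^{\,k-l-1}$. The initial term is bounded in the same way, so (4) holds with $S_{k_0}=C_\rho\|\tilde{\mathbf x}_{k_0}\|/\gamma_{k_0}$.

(iii) This follows from (i), (4), and $\sum_k\gamma_k^2<\infty$. ∎

Next, we construct a piecewise linear model near a fixed point $x^*$. Let $\omega^*=\omega(x^*)$, and let $\mathcal J$ be the Jacobian of $H$ at $(x^*,\omega^*)$. For $w=(u,r)\in\mathbb R^n\times\mathbb R^{p+q}$, consider the following system in $\dot\omega=(\dot z,\dot\nu,\dot\pi)$:

$$
\mathcal J(u,\dot\omega)+r=0,\qquad
\begin{cases}\dot\nu_j=0&\text{if }\pi_j^*>0,\\ \dot\pi_j=0&\text{if }\nu_j^*>0,\\ 0\le\dot\pi_j\perp\dot\nu_j\ge0&\text{if } j\text{ is biactive.}\end{cases}\tag{5}
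$$

This is the KKT system of an affine VI in $\dot z$ of the kind in Lemma 1(ii). Its solution $\Sigma(w)$ is therefore piecewise linear. With $\dot z$ taken from $\Sigma(w)$, define
$$\phi_i(w)\triangleq\nabla h_i(x^*,z^*)^T(u,\dot z),\qquad\phi\triangleq\tfrac1m\textstyle\sum_i\phi_i,$$
$$r(x)\triangleq-\mathcal J\big(x-x^*,\omega(x)-\omega^*\big),\qquad w(x)\triangleq\big(x-x^*,r(x)\big).$$
The variable $r$ records the linearization error. Keeping it allows the model to locate the kinks of $f$ exactly.

Choose finitely many hyperplanes through the origin such that $\Sigma$ is linear on each *cell*. A cell is a maximal set of points that have the same position (on one side, on the other, or within) relative to every hyperplane. For $s\ge0$, let
$$T(w,s)\triangleq\{e\in\mathbb R^n:\ (e,0)\text{ is parallel to every hyperplane that meets }\mathbb B(w,s)\}.$$
Write $\partial_e$ for the derivative in the direction $(e,0)$. Across a hyperplane, the gradient of $\phi_i$ jumps only in the normal direction. Hence, for $e\in T(w,s)$, the derivative $\partial_e\phi_i$ is constant on $\mathbb B(w,s)$ and linear in $e$.

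For $w$ in a cell $C$, the space $T_C\triangleq T(w,0)$ depends only on $C$. So does the vector $\nabla_C\phi\in T_C$ that represents $e\mapsto\partial_e\phi(w)$ on $T_C$. We call $C$ *flat* if $\nabla_C\phi=0$.

On a flat cell, $\phi$ is the restriction of a linear form that vanishes on $\mathrm{span}(C)\cap(\mathbb R^n\times\{0\})=T_C\times\{0\}$. Thus $\phi(u,r)=\chi(r)$ on $C$ for some linear form $\chi$. Let $\mathcal X$ contain one such form for each flat cell.

**Lemma 3.** For each $\delta\in(0,1)$ there is $\varrho>0$ such that the following hold.

(i) The maps $r$ and $f_i-\phi_i\circ w$ are $\delta$-Lipschitz on $\mathbb B(x^*,\varrho)$.

(ii) Put $w_k\triangleq w(\bar x_k)$ and $s_k\triangleq2(\eta_k+\gamma_kS_k)$. If $\|\bar x_k-x^*\|+s_k<\varrho$, then
$$|d_k^Te-\partial_e\phi(w_k)|\le\delta\|e\|\qquad\text{for all } e\in T(w_k,s_k).$$

*Proof.* Near $x^*$, the vector $\omega(x)-\omega^*$ solves (5) with data $w(x)$. So $f_i-\phi_i\circ w$ is, up to a constant, the first-order Taylor remainder of $h_i$ evaluated at $(x,z(x))$. Likewise, $r$ is the remainder of $H$, because $H(x,\omega(x))=0$. Since $\omega(\bullet)$ is locally Lipschitz, these maps have a Lipschitz constant $\delta'$ on $\mathbb B(x^*,\varrho)$ that tends to zero with $\varrho$. This proves (i).

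For (ii), let $f_i$ be differentiable at some $x\in\mathbb B(x_{i,k},\eta_k)$. Then $w(x)\in\mathbb B(w_k,s_k)$, so $\partial_e\phi_i(w(x))=\partial_e\phi_i(w_k)$. Comparing difference quotients in the direction $e$ gives
$$|\nabla f_i(x)^Te-\partial_e\phi_i(w_k)|\le\delta'(1+\mathrm{Lip}\,\phi_i)\|e\|.$$
Average over $x$ and $i$, and take $\varrho$ small. ∎

**Lemma 4.**

(i) If $x^*$ is not W-stationary, the hyperplanes can be chosen so that no cell is flat.

(ii) If $x^*$ is not M-stationary, there is $c_2>0$ such that
$$\min_{\|e\|\le1}\phi\big(w+\tau(e,0)\big)\le\phi(w)-c_2\tau\qquad\text{for all } w\text{ and all }\tau>0.$$

*Proof.* (i) If (3) has no solution, then by linear algebra there is $(e,\dot\omega)\in\ker\mathcal J$ with $\nabla h^T(e,\dot z)\ne0$, with $\dot\pi_j=0$ whenever $\pi_j^*=0$, and with $\dot\nu_j=0$ whenever $\nu_j^*=0$. Adding a multiple of this vector preserves (5). Therefore $\Sigma(w+t(e,0))=\Sigma(w)+t\dot\omega$ for all $w$ and $t$. All hyperplanes can thus be taken parallel to $(e,0)$. Then $e\in T_C$ and $\partial_e\phi\ne0$ on every cell $C$.

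(ii) Suppose that $u$ is a local minimizer of $\phi(\bullet,r)$ for some $r$. Then $(u,\Sigma(u,r))$ locally minimizes $\nabla h^T(u,\dot z)$ subject to (5). The multipliers given by Lemma 1(iii) satisfy (3) at $x^*$. Consider an index that is biactive at $x^*$. If it is also biactive at this minimizer, it obeys the M-condition. Otherwise, one of its two multipliers vanishes. So $x^*$ is M-stationary, a contradiction.

Consequently, every $w$ admits a unit vector $e$ with $\phi'(w;(e,0))<0$. The function $\phi'(w;\bullet)$ depends only on the cell of $w$, so this derivative can be made at most $-2c_2$, for a fixed $c_2>0$. A minimizer of $\phi(w+(v,0))+c_2\|v\|$ over $\|v\|\le\tau$ must then satisfy $\|v\|=\tau$. Comparing it with $v=0$ gives the claim. ∎

The next lemma is deterministic. It shows that $\phi$ decreases at a fixed speed, except near the finitely many levels $\chi(r)$.

**Lemma 5.** There are $c_1,K_1>0$ and $\delta_1\in(0,1)$, depending only on $\phi$, the hyperplanes, and $L_0$, with the following property. Let $w_j=(u_j,r_j)$ for $0\le j\le B$, and let $\gamma_j>0$, $s_j\ge0$, and $\|d_j\|\le L_0$ for $0\le j<B$, be arbitrary sequences. Put $\tau=\sum_{j<B}\gamma_j$, and suppose that:

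(a) the quantities $\tau^{-1}\sum_{j<B}\gamma_js_j$, $\ \max_j\gamma_j$, $\ \max_j\|r_j-r_0\|$, and $\max_j\|u_j-u_0+\sum_{l<j}\gamma_ld_l\|$ are at most $\delta_1\tau$;

(b) $|d_j^Te-\partial_e\phi(w_j)|\le\delta_1\|e\|$ for all $j<B$ and $e\in T(w_j,s_j)$;

(c) $|\phi(w_0)-\chi(r_0)|\ge K_1\tau$ for all $\chi\in\mathcal X$.

Then $\phi(w_B)\le\phi(w_0)-c_1\tau$.

*Proof.* By homogeneity, we may take $\tau=1$. Let $K_1=1+L_0\,\mathrm{Lip}\,\phi$, and choose $c_1>0$ with $\|\nabla_C\phi\|^2\ge2c_1$ on all nonflat cells.

Suppose there are counterexamples, indexed by $\ell$, with $\delta_1\to0$. View them as step functions $w^\ell(t),d^\ell(t),s^\ell(t)$ on $[0,1]$, where step $j$ has length $\gamma_j$. Along a subsequence, $d^\ell\to d$ weakly in $L^2$ and $s^\ell\to0$ almost everywhere. Put $v(t)=-\int_0^td$. By (a), $w^\ell(t)-w_0^\ell\to(v(t),0)$ uniformly.

Passing to a further subsequence, each hyperplane is of one of two kinds. Either it stays at bounded distance from $w_0^\ell$, or its distance tends to infinity with $w_0^\ell$ on a fixed side. Let $b^\ell$ be the projection of $w_0^\ell$ onto the intersection of the hyperplanes of the first kind. Then $w_0^\ell-b^\ell$ is bounded, and we may assume that it converges to some $\bar w$. Set
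$$\hat w^\ell(t)=b^\ell+\bar w+(v(t),0).$$
Then $w^\ell-\hat w^\ell\to0$ uniformly. For large $\ell$, the cell $C(t)$ containing $\hat w^\ell(t)$ does not depend on $\ell$.

No $C(t)$ is flat. Otherwise, $\phi(\hat w^\ell(t))=\chi(r_0^\ell)+o(1)$ for some $\chi\in\mathcal X$. Since $\|v(t)\|\le L_0$, this would contradict (c).

Fix a cell $C$, and let $E=\{t:C(t)=C\}$. For each $t\in E$, the hyperplanes not containing $C$ stay a positive distance away from $\hat w^\ell(t)$, uniformly in $\ell$. Hence, for almost every $t\in E$ and large $\ell$, we have $T_C\subseteq T(w^\ell(t),s^\ell(t))$, and $\partial_e\phi(w^\ell(t))=\nabla_C\phi^Te$ for $e\in T_C$. By (b) and weak convergence, the projection of $d(t)$ onto $T_C$ equals $\nabla_C\phi$ almost everywhere on $E$.

The curve $\hat w^\ell$ lies in $\mathrm{span}(C)$ at all times in $E$. Therefore $\dot v=-d\in T_C$ almost everywhere on $E$, and so $\dot v=-\nabla_C\phi$ there. It follows that
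$$\tfrac{\mathrm d}{\mathrm dt}\phi(\hat w^\ell(t))=-\|\nabla_{C(t)}\phi\|^2\le-2c_1\quad\text{for almost every } t.$$
Integrating gives $\phi(w_B^\ell)\le\phi(w_0^\ell)-2c_1+o(1)$, a contradiction. ∎

The levels $\chi(r)$ can trap the iterates. They also move with $r$, so a level that has been passed can return while the iterates wait at another one. The following lemma shows that the total delay is nevertheless polynomial in the inverse probability of a single escape.

**Lemma 6.** Let $Y_t^1,\ldots,Y_t^J$, $0\le t\le T$, be adapted to a filtration $(\mathcal G_t)$. Let $\mathcal C_t\in\mathcal G_t$ and $\mathcal K_t\in\mathcal G_{t+1}$ be events, and let $c,K>0$ and $\mathsf p\in(0,1]$. Suppose that:

(a) on $\mathcal C_t$, we have $\min_j|Y_t^j|\le K$ and $\mathbb P(\mathcal K_t\mid\mathcal G_t)\ge\mathsf p$;

(b) on $\mathcal C_t\cap\mathcal K_t$, we have $Y_{t+1}^j-Y_t^j\le-c$ for all $j$;

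(c) off $\mathcal C_t$, each $Y_{t+1}^j-Y_t^j$ has conditional mean at most $-c$ and conditional variance at most $K$.

Then the number $R$ of times $t<T$ at which $\mathcal C_t$ occurs satisfies $\mathbb E[R\mid\mathcal G_0]\le2N\mathsf p^{-N}$, where $N$ depends only on $J$, $c$, and $K$.

*Proof.* Define a probability measure $\mathbb Q$ by the density
$$\prod_{t<T}\Big(\mathbb 1_{\mathcal C_t^c}+\frac{\mathbb 1_{\mathcal C_t\cap\mathcal K_t}}{\mathbb P(\mathcal K_t\mid\mathcal G_t)}\Big).$$
Under $\mathbb Q$, the event $\mathcal K_t$ occurs whenever $\mathcal C_t$ does, and the other transitions are unchanged. Hence $Y_{t+1}^j-Y_t^j\le-c+D_t^j$, where the $D_t^j$ are $\mathbb Q$-martingale differences with conditional variance at most $K$.

Choose an integer $n_0>\max\{32K/c^2,4K/c\}$, and start at any stopping time. By Kolmogorov's inequality on dyadic blocks, the probability that the next $i$ differences sum to at least $ci/2$, for some $i\ge n_0$, is at most $16K/(c^2n_0)\le\frac12$. So, after any visit of $Y^j$ to $[-K,K]$, with probability at least $\frac12$ there is no visit $n_0$ or more steps later. The expected number of visits is therefore at most $2n_0$.

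With $N=4Jn_0$, Markov's inequality gives $\mathbb Q(R<N\mid\mathcal G_0)\ge\frac12$. On the event $\{R<N\}$, the density is at most $\mathsf p^{-N}$. Thus $\mathbb P(R<N\mid\mathcal G_0)\ge\mathsf p^N/2$.

The same argument applies to the count from any later time onward. Restarting after every $N$ occurrences gives $\mathbb P(R\ge iN\mid\mathcal G_0)\le(1-\mathsf p^N/2)^i$. Summing over $i\ge0$ completes the proof. ∎

Let $\mathcal B$ be the event that $(\bar x_k)$ is bounded. The first theorem holds for every smoothing schedule. Its proof combines Lemma 5 with the standard upcrossing argument of stochastic approximation (cf. [8]).

**Theorem 1.** Let $\sigma\ge0$. Almost surely, $x_{i,k}-\bar x_k\to0$ for all $i$. Almost surely on $\mathcal B$, the sequence $f(\bar x_k)$ converges and every accumulation point of $(\bar x_k)$ is W-stationary.

*Proof.* Fix an outcome for which the limits in Lemma 2(iii) hold. Consensus is then immediate, and $\bar x_{k+1}-\bar x_k\to0$.

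Suppose $\bar x_k\to x^*$ along a subsequence, where $x^*$ is not W-stationary. Choose the hyperplanes as in Lemma 4(i), so that $\mathcal X=\emptyset$. In Lemma 3, take $\delta$ with $\delta(L_0+1)\le\min\{\delta_1,c_1/2\}$. For small $\tau_0>0$, let $k'$ be the first index with $\sum_{k\le j<k'}\gamma_j\ge\tau_0$. For large $k$ in the subsequence, Lemmas 2 and 3 show that Lemma 5 applies on $[k,k']$. Using Lemma 3(i), we obtain

$$
f(\bar x_{k'})\le f(\bar x_k)-c_1\tau_0/2,\qquad\max_{k\le j\le k'}\|\bar x_j-\bar x_k\|\le2(L_0+1)\tau_0.\tag{6}
$$

Next, the values of $f$ at W-stationary points form a null set. To see this, fix the active set and keep only the multipliers of active constraints. A solution of (2)–(3) is then a critical point of the bracket in (3), viewed as a function of $(x,\omega)$ and the multipliers. The corresponding critical value is $f(x)$. Sard's theorem applies to each of these finitely many $C^\infty$ functions.

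Suppose that the outcome lies in $\mathcal B$ and that $f(\bar x_k)$ does not converge. Choose $\zeta<\zeta'$ strictly between its lower and upper limits, with $\zeta$ outside this null set. There are arbitrarily late indices $k<k''$ with
$$f(\bar x_k)\le\zeta<f(\bar x_j)\quad(k<j\le k''),\qquad f(\bar x_{k''})\ge\zeta'.$$
A subsequence of these $\bar x_k$ converges to a point with value $\zeta$, which is not W-stationary. For small $\tau_0$, (6) gives $k'<k''$ and $f(\bar x_{k'})<\zeta$, a contradiction.

Thus $f(\bar x_k)$ converges. Now (6) excludes any accumulation point that is not W-stationary. ∎

We can now state the main result.

**Theorem 2.** Let $\sigma>0$.

(i) Suppose $x^*$ is not M-stationary. There is $\kappa>0$, depending only on $F,g,h,x^*,L_0$, and $\sigma$, with the following property. If $\limsup_k\lambda_k<\kappa$, then $x^*$ has a neighborhood that, almost surely on $\mathcal B$, contains $\bar x_k$ for only finitely many $k$.

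(ii) If $\eta_k=o(\gamma_k\log k)$, then almost surely on $\mathcal B$, every accumulation point of the iterates is M-stationary.

*Proof.* Countably many of the neighborhoods in (i) cover the points that are not M-stationary. So (ii) follows from (i), which we prove in four steps.

*Step 1: windows and constants.* The constants $\kappa_0$ and $\kappa$ are fixed in Step 3. We take $\delta$ in Lemma 3 sufficiently small; its value will not affect $\kappa$. Outside $\mathbb B(x^*,\varrho)$, redefine $r$ by first projecting onto that ball, so that $r$ is globally $\delta$-Lipschitz. Fix $t_0>0$ with $2L_0t_0\le\varrho/4$ and $t_0\le\gamma$.

Let $k$ be large, and condition on $\mathcal F_k$, with $\bar x_k\in\mathbb B(x^*,\varrho/4)$. Below, $o(1)$ denotes deterministic quantities that vanish as $k\to\infty$. Put
$$B=\lfloor\kappa_0\log k/m\rfloor,\qquad\tau=B\gamma_k,\qquad T=\lfloor t_0/\tau\rfloor,\qquad k_t=k+tB,\qquad\mathcal G_t=\mathcal F_{k_t}.$$
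(In this proof, $k_0$ stands for $k$.) Window $t$ consists of the iterations $k_t\le j<k_{t+1}$. Since $k_T\le2k$, the sum $\tau_t$ of its stepsizes lies in $[\tau/2,\tau]$.

For $\chi\in\mathcal X\cup\{0\}$, let $\Phi_\chi(x)=\phi(w(x))-\chi(r(x))$. These functions have a common Lipschitz constant $\Lambda$ that does not depend on $\delta$. With $K_2=2\Lambda\sqrt V+4$, define
$$Y_t^\chi=\frac{\Phi_\chi(\bar x_{k_t})}{\tau}+K_2\frac{S_{k_t}}B.$$
The increment of the first term has conditional second moment at most $\Lambda^2V$. By (4),

$$
S_{k_{t+1}}=\bar\rho^BS_{k_t}+Z_t,\qquad\mathbb E[Z_t^2\mid\mathcal G_t]=O(1).\tag{7}
$$

Hence, for large $k$, every increment of $Y^\chi$ has conditional mean at most $K_2$ and conditional variance at most $2\Lambda^2V+1$.

Let $\mathcal C_t$ be the event that $S_{k_t}\le B$ and $|\Phi_\chi(\bar x_{k_t})|<K_1\tau$ for some $\chi$. On $\mathcal C_t$, we have $\min_\chi|Y_t^\chi|\le K_1+K_2$. We will apply Lemma 6 with
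$$J=|\mathcal X\cup\{0\}|,\qquad c=\min\{1,c_1/8,c_2/8\},\qquad K=\max\{K_1+K_2,\ 2\Lambda^2V+1\}.$$
Let $N$ be the resulting constant. Steps 2 and 3 concern windows that start in $\mathbb B(x^*,\varrho/2)$.

*Step 2: drift off $\mathcal C_t$.* If $S_{k_t}>B$, then by (7) the mean increment is at most
$$\Lambda\sqrt V-K_2(1-\bar\rho^B)+o(1)\le-1.$$

Otherwise, $S_{k_t}\le B$ and condition (c) of Lemma 5 holds. We claim that condition (a) holds with conditional probability $1-o(1)$, provided that $\kappa\le\kappa_0\delta_1/32$.

- Each stepsize is at most $2\tau_t/B$.
- By Doob's inequality, the largest partial sum of $\gamma_j(\iota_j+M_j)$ in the window has $L^2$ norm $O(\gamma_k\sqrt B)+o(\tau)=o(\tau)$.
- When these sums are at most $\delta_1\tau_t$, the variable $r$ moves by at most $\delta(L_0+1)\tau_t\le\delta_1\tau_t$.
- By (4) and $S_{k_t}\le B$, the quantity $\tau_t^{-1}\sum_j2\gamma_j^2S_j$ has conditional mean $O(\gamma_k)=o(\tau)$.
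- We have $\eta_j\le2\kappa\gamma_k\log k/m$ and $\tau_t\ge\kappa_0\gamma_k\log k/(4m)$. Hence $2\eta_j\le\delta_1\tau_t/2$.

This proves the claim. When (a) holds, $\bar x_j$ moves by $o(1)$ during the window, and $s_j\le2B\tau=o(1)$. Lemma 3(ii) then gives condition (b).

By Lemma 5, on this event the first term of $Y^\chi$ changes by at most $-c_1/2+\|\chi\|\delta(L_0+1)\le-c_1/4$. The complementary event contributes $o(1)$ to the mean, by the Cauchy–Schwarz inequality. The second term contributes at most $o(1)$, by (7). So the mean increment is at most $-c$.

*Step 3: escape on $\mathcal C_t$.* Choose, measurably, a minimizer $e_t$ in Lemma 4(ii) for the pair $(w_{k_t},\tau_t)$. Put $\delta_2=\min\{1,c_2/(2\,\mathrm{Lip}\,\phi)\}$. Let $\mathcal K_t$ be the event that
$$\|G_{i,j}+e_t\|\le\delta_2\quad\text{for every agent } i\text{ and every } j\text{ in window } t.$$
On $\mathcal K_t$, the displacement of $\bar x$ is within $\delta_2\tau_t$ of $\tau_te_t$, and $r$ moves by at most $2\delta\tau$. Also, $Z_t$ is bounded by a constant. Therefore
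$$Y_{t+1}^\chi-Y_t^\chi\le-c_2/4+O(\delta)+o(1)\le-c.$$

It remains to bound the probability of $\mathcal K_t$. Condition on $\mathcal F_j$ and $\hat{\mathbf G}_j$. The formula for the Gaussian density shows that agent $i$ meets the requirement at iteration $j$ with probability at least $\exp(-C_1(1+\|\hat G_{i,j}\|^2))$, where $C_1$ depends only on $n$, $\sigma$, and $\delta_2$. These events are conditionally independent. By Jensen's inequality, given $\mathcal F_j$, all agents meet the requirement with probability at least $\exp(-C_1(1+V)m)$. Over the whole window,
$$\mathbb P(\mathcal K_t\mid\mathcal G_t)\ge\exp\big(-C_1(1+V)mB\big)\ge k^{-C_1(1+V)\kappa_0}\triangleq\mathsf p.$$
We now fix
$$\kappa_0=\frac1{4NC_1(1+V)},\qquad\kappa=\frac{\kappa_0\delta_1}{32}.$$
Then $\mathsf p^{-N}=k^{1/4}$, and $\kappa$ has the dependence stated in the theorem.

*Step 4: conclusion.* Let $T'$ be the first $t$ with $\bar x_{k_t}\notin\mathbb B(x^*,\varrho/2)$, capped at $T$. From time $T'$ onward, replace the increments by $-c$ and the events $\mathcal C_t$ by $\emptyset$. Lemma 6 shows that $\mathcal C_t$ occurs at most $2Nk^{1/4}$ times in expectation.

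Sum the mean increments of $Y^0$ up to $T'$, and multiply by $\tau$. This gives
$$\mathbb E\big[\phi(w_{k_{T'}})-\phi(w_k)\mid\mathcal F_k\big]\le K_2\gamma_kS_k-c\tau\,\mathbb E[T'\mid\mathcal F_k]+2N(c+K_2)\,\tau k^{1/4}.$$
The last term is $o(1)$, because $a>\frac12$.

By Doob's inequality, with conditional probability $1-o(1)$, the average iterate stays within $2L_0t_0$ of $\bar x_k$ until iteration $k_T$. In that case $T'=T$ and Lemma 3(i) applies. The complementary event contributes $o(1)$, again by Cauchy–Schwarz. Since $\tau T\to t_0$, taking $2\delta L_0\le c/2$ shows that $\Delta_k\triangleq f(\bar x_{k_T})-f(\bar x_k)$ satisfies

$$
\mathbb E[\Delta_k\mid\mathcal F_k]\le-ct_0/2+K_2\gamma_kS_k+o(1)\qquad\text{whenever }\bar x_k\in\mathbb B(x^*,\varrho/4).\tag{8}
$$

On the other hand, $\Delta_k\to0$ almost surely on $\mathcal B$, by Theorem 1. The variable $\Delta^*=\sup_k|\Delta_k|$ is integrable, because the martingale $\sum_j\gamma_jM_j$ is bounded in $L^2$. Dominated convergence for conditional expectations gives, almost surely,
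$$\mathbb E\big[|\Delta_k|\mid\mathcal F_k\big]\le\mathbb E\big[|\Delta_k|\mathbb 1_{\mathcal B}+\Delta^*\mathbb 1_{\mathcal B^c}\mid\mathcal F_k\big]\longrightarrow\Delta^*\mathbb 1_{\mathcal B^c}.$$
The limit is zero on $\mathcal B$, and $\gamma_kS_k\to0$. By (8), almost surely on $\mathcal B$, the ball $\mathbb B(x^*,\varrho/4)$ is visited only finitely often. ∎

**Remark 2.** Theorem 2 allows $\eta_k/\gamma_k\to\infty$. For example, $\eta_k=\gamma_k\sqrt{\log k}$ yields M-stationarity. This schedule also eventually satisfies the stepsize restriction $\gamma\lesssim\eta/(nL_0)$ in the descent lemma of [1].

## V. SHARPNESS OF THE THRESHOLD

Let $n=p=2$ and $g(x,z)=-z$. Fix $\alpha_1,\beta_1\in[-0.01,0.01]$, and give every agent the same deterministic objective $h$, where

$$
\begin{aligned}F(x,z)&=\Big(z_1-x_1,\ \ z_2-z_1+\tfrac12(x_1-x_2)\Big),\\ h(x,z)&=\alpha_1z_1+\beta_1F_1(x,z)+2z_2+2F_2(x,z)+\sqrt{1+\|x\|^2}.\end{aligned}\tag{9}
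$$

The lower level is a linear complementarity problem, strongly monotone with modulus $\frac12$. Its solution is $z_1=x_1^+$ and $z_2=\frac12(x_2+|x_1|)^+$. Hence
$$f(x)=\varphi(x)+\sqrt{1+\|x\|^2},\qquad\varphi(x)\triangleq\big|x_2+|x_1|\big|+\alpha_1x_1^++\beta_1x_1^-.$$
Assumptions 3 and 4 hold. The nested absolute value is borrowed from an example of Warga [17].

At the origin, both indices are biactive, and (3) reduces to $\nabla h=\sum_j(\alpha_j\nabla z_j+\beta_j\nabla F_j)$. The map $(x,z)\mapsto(z,F)$ is invertible, so MPEC-LICQ holds. The unique multipliers are $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)=(2,2)$. In particular:

- for $(\alpha_1,\beta_1)=(-0.01,0.01)$, the origin is not C-stationary;
- for $(\alpha_1,\beta_1)=(-0.01,-0.01)$, the origin is not A-stationary.

In both cases, $(1,-1)$ is a descent direction for $f$ at the origin.

Let $\psi(u)\triangleq\mathbb E[\varphi(u+U)]$, so that $\varphi^\eta(x)=\eta\psi(x/\eta)$. Put $Q=[-1,1]\times[-2,2]$ and $O=\{u\in\mathrm{int}\,Q:\psi(u)<0.58\}$.

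**Lemma 7.**

(i) The function $\psi$ is $C^2$ with bounded Hessian, $\psi\ge0.59$ on $\partial Q$, and $O\ne\emptyset$.

(ii) There is $\delta>0$ with the following property. Let
$$u_{k+1}=u_k-\hat\gamma_k(\nabla\psi(u_k)+e_k+M_k)$$
start in $O$. Suppose that $0<\hat\gamma_k\le\delta$, that $\|e_k\|\le\delta$ whenever $u_k\in Q$, and that $\|\sum_{j=k}^{k'}\hat\gamma_jM_j\|\le\delta$ whenever $\sum_{j=k}^{k'}\hat\gamma_j\le2$. Then the sequence never leaves $Q$.

*Proof.* (i) The distributional Hessian of $\varphi$ is a finite sum of constant matrices times length measures on rays. The length of a ray inside $\mathbb B(u,1)$ is bounded and continuous in $u$. This gives the regularity of $\psi$.

For $U$ uniform on the disc, $\mathbb E[U_1^2]=\frac14$ and $c_*\triangleq\mathbb E|U_1|=\frac4{3\pi}$. By convexity, $\mathbb E|u_1+U_1|\le1$ when $|u_1|\le1$. So, on $Q$, the function $\psi$ is within $0.01$ of
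$$\psi_0(u)=\mathbb E\big|u_2+U_2+|u_1+U_1|\big|.$$
If $|u_2|=2$, Jensen's inequality gives $\psi_0(u)\ge1$. If $u_1=\pm1$, symmetry gives
$$\psi_0(u)=\mathbb E|u_2+1+U_2\pm U_1|\ge\mathbb E|U_2\pm U_1|=\sqrt2\,c_*>0.6.$$
Finally, the Cauchy–Schwarz inequality gives
$$\psi_0(0,-c_*)\le\big(\tfrac12-c_*^2\big)^{1/2}<0.566.$$

(ii) By Sard's theorem, $\psi$ has a regular value $\zeta\in(0.58,0.59)$. Suppose there are sequences that leave $Q$ for arbitrarily small $\delta$. Start each one at the last index before its first exit at which $\psi\le\zeta$. Interpolate it on the time scale $\sum_k\hat\gamma_k$, and stop at the exit or at time $1$, whichever comes first.

A subsequence converges uniformly to a solution of $\dot u=-\nabla\psi(u)$. This solution starts at level $\zeta$ and stays at or above that level. Its time interval has positive length, because $\psi\ge0.59$ on $\partial Q$. This is impossible at a regular value. ∎

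The next proof uses the classical lock-in argument for stochastic approximation [15], applied to $\bar x_k/\eta_k$.

**Theorem 3.** For each $\sigma\ge0$ there is $\bar\kappa<\infty$, depending only on $\alpha_1$, $\beta_1$, and $\sigma$, with the following property. Apply Algorithm 1 to (9) with exact lower-level solutions, on any network satisfying Assumption 1. Suppose that
$$\eta_k-\eta_{k+1}=o(\gamma_k),\qquad\liminf_k\lambda_k>\bar\kappa.$$

(i) If $\sigma>0$, then from any initial points, all agents converge to the origin with positive probability.

(ii) For any $\sigma\ge0$, if the agents start at a common point of $\eta_{k_0}O$, then they converge to the origin with probability tending to one as $k_0\to\infty$.

*Proof.* Let $\delta$ be as in Lemma 7, and put $\bar\kappa=32(4L_0^2+\sigma^2)/\delta^2$. The sequence $u_k=\bar x_k/\eta_k$ obeys the recursion of Lemma 7 with
$$\hat\gamma_k=\frac{\gamma_k}{\eta_{k+1}},\qquad e_k=d_k-\nabla\psi(u_k)-\frac{\eta_k-\eta_{k+1}}{\gamma_k}\,u_k.$$
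For large $k$, we have $\hat\gamma_k\le2m/(\bar\kappa\log k)$. The map $\nabla\psi$ is Lipschitz, and the gradient of $\sqrt{1+\|x\|^2}$ has norm at most $\|x\|$. Therefore

$$
\|e_k\|\le O(S_k/\log k)+o(1)\qquad\text{whenever } u_k\in Q.\tag{10}
$$

Given $\mathcal F_k$, the agents' estimates are independent, and $\|\hat G_{i,k}\|\le2L_0$. So each coordinate of $M_k$ is conditionally sub-Gaussian with variance proxy $(4L_0^2+\sigma^2)/m$. On an interval that starts at $k$ and has $\sum_j\hat\gamma_j\le2$, we have $\sum_j\hat\gamma_j^2\le4m/(\bar\kappa\log k)$. By the maximal Azuma–Hoeffding inequality, the probability that $\|\sum_j\hat\gamma_jM_j\|>\delta$ on some such interval is at most
$$4\exp\Big(-\frac{\bar\kappa\delta^2\log k}{16(4L_0^2+\sigma^2)}\Big)=4k^{-2}.$$
Moreover, $\mathbb P(\|\theta_{i,k}\|>2\sqrt{\log k})=k^{-2}$.

Fix $A>0$ and a large index $k_1$, and suppose that $u_{k_1}\in O$ and $S_{k_1}\le A$. With conditional probability at least $1-(m+4)\sum_{k\ge k_1}k^{-2}$, none of these exceptional events occurs for any $k\ge k_1$. In that case (4) gives $S_k=O(\sqrt{\log k})$. Then (10) gives $\|e_k\|\le\delta$ whenever $u_k\in Q$. By Lemma 7, $\bar x_k\in\eta_kQ$ for all $k\ge k_1$, and hence every $x_{i,k}$ tends to $0$. Taking $k_1=k_0$ proves (ii).

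For (i), take $A=1+2\sup_k\mathbb E[S_k]$, so that $\mathbb P(S_{k_1}\le A)\ge\frac12$. The Gaussian average $\bar\theta_{k_1-1}$ is independent of $\mathcal F_{k_1-1}$, $\hat{\mathbf G}_{k_1-1}$, and $\tilde{\boldsymbol\theta}_{k_1-1}$, which together determine $S_{k_1}$. Given these, $u_{k_1}$ has full support. Thus the event $\{u_{k_1}\in O,\ S_{k_1}\le A\}$ has positive probability. ∎

**Corollary 1.** Let $\sigma>0$.

(i) Let $\eta_k=\eta k^{-b}$ with $\eta,b>0$. The accumulation points of bounded runs are almost surely M-stationary for every problem satisfying the assumptions if and only if $b\ge a$. For $b<a$, W-stationarity is guaranteed, but neither C- nor A-stationarity is.

(ii) Consider (9) with $(\alpha_1,\beta_1)=(-0.01,0.01)$. Let $\kappa$ be the constant of Theorem 2 at the origin, and set $\eta_k=\frac\kappa2\gamma_k\log k$. A single agent converges to the origin with probability zero. With exact lower-level solutions, any network of $m>2\bar\kappa/\kappa$ agents converges to it with positive probability.

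*Proof.* In (i), $\lambda_k\to0$ if $b\ge a$, and $\lambda_k\to\infty$ if $b<a$. In (ii), $\lambda_k=m\kappa/2$. Both schedules satisfy $\eta_k-\eta_{k+1}=o(\gamma_k)$. Apply Theorems 1–3. ∎

## VI. CONCLUSIONS

The stationarity that perturbed rs-DZGT delivers for the underlying MPEC is governed by the ratio of the smoothing radius to $\gamma_k\log k/m$. When this ratio vanishes, the limits are M-stationary. When it is large, they are W-stationary, but the signs of a biactive pair of multipliers can be arbitrary. The order of the threshold does not depend on the network topology. It does depend on the number of agents, because averaging reduces the noise that carries the iterates out of the wells.

The results are asymptotic, and they identify the order of the threshold but not its exact constant. The M-stationarity guarantee uses the Gaussian term, and small radii require correspondingly accurate lower-level solutions. It remains open when the method's own sampling noise can replace the Gaussian term.
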